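# Bounds for Reduced Precision Bayesian Network Classifiers by Deleting One Observation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tschiatschek and Pernkopf bounded the expected classification rate of Bayesian network classifiers whose log parameters are rounded to fixed-point numbers. Their proof of the worst-case bound combines a union bound, a Chernoff bound and an integration against the density of a reciprocal beta variable. We prove the same bound by deleting one observation from the posterior. After this change of measure, the only quantity to be evaluated is the mean of a beta distribution, and the bound is recognized as an estimate of leave-one-out odds. The two probabilistic bounds of the same authors also follow in a few lines each. Finally, we show that the worst-case bound remains valid for the exact Dirichlet posterior, which violates the independence assumption of the original theorem.**

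***Index Terms*—Bayesian network classifiers, quantization, change of measure, leave-one-out prediction**

## I. Introduction

A Bayesian network classifier (BNC) [1] scores each class by adding log probabilities read from tables. If the tables hold short fixed-point numbers, classification needs only integer additions and comparisons, which suits embedded hardware. It is therefore of interest to know how rounding affects the classification rate (CR).

Chan and Darwiche [2] studied when small parameter changes alter the answer to a query. Bounds on the CR from interval arithmetic and quantization theory appear in [3], and rounding errors in arithmetic circuits are analyzed in [4]. Van Allen et al. [5] described the posterior uncertainty of a query in the absence of rounding. The work closest to ours is that of Tschiatschek and Pernkopf [6], who treat rounding and posterior uncertainty together. They obtain a worst-case bound and two probabilistic bounds. We know of no proofs of these bounds other than theirs.

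In this paper, we start from the observation that both constants in their worst-case bound are determined by beta means. One is the posterior mean of a parameter. The other is the reciprocal of that mean *after one count has been removed*. This suggests arguing under the posterior with the count removed, where only means are needed.

The tools are classical. The identity relating a posterior to its case-deleted version is used for cross-validation by Gelfand, Dey and Chang [7], see also [8, Eq. (6)]. For a single parameter it is size biasing [9]. Bounding an error probability by integrating a likelihood inequality is familiar from Wald's sequential test [10]. Our contribution is to apply these tools to the bounds of [6], with the following results:

- A proof of the worst-case bound [6, Theorem 1] that needs no tail inequality, inverse moment or transformed density.
- Short proofs of the probabilistic bounds [6, Theorems 2 and 3].
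- An extension of the worst-case bound to the Dirichlet posterior, with unchanged constants. For this bound, it closes the gap noted in [6, footnote 4].

Section II fixes the model and Section III contains the proofs. Section IV compares them with the original ones, and Section V concludes.

## II. Background

### A. Bayesian Network Classifiers

Let $C=X_0$ be the class variable and $X_1,\dots,X_L$ the features. Each variable takes finitely many values, and at least two. The variables are the nodes of a directed acyclic graph in which $C$ has no parents. For an index $a=(i,j,\mathbf h)$, the parameter $\Theta_a$ is the probability that $X_i=j$ when the parents of $X_i$ are in state $\mathbf h$. The parameters with the same $(i,\mathbf h)$ form a *row*.

We fix a sample $(c,\mathbf x)$. For each class $y$, the assignment $(y,\mathbf x)$ selects one parameter per node. We denote the set of these $L+1$ indices by $A(y)$. The sets $A(c)$ and $A(c')$ are called $A_1$ and $A_2$ in [6]. They intersect if some feature is not a child of $C$, and we allow this.

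### B. Parameter Distribution

In Bayesian estimation with independent Dirichlet priors [11], the rows are independent and Dirichlet distributed a posteriori. We call this distribution the *Dirichlet posterior*. Each parameter has a marginal distribution $\mathrm{Beta}(\alpha_a,\beta_a)$, where $\alpha_a>0$ is its prior weight plus its count in the training data, and $\beta_a>0$ is the sum of these numbers over the rest of its row.

The density of $\Theta\sim\mathrm{Beta}(\alpha,\beta)$ is proportional to $\theta^{\alpha-1}(1-\theta)^{\beta-1}$. The derivative of $\theta^\alpha(1-\theta)^\beta$ integrates to zero over $[0,1]$. Hence $\alpha\,\mathbb E[1-\Theta]=\beta\,\mathbb E[\Theta]$, i.e.

$$\mathbb E[\Theta]=\frac{\alpha}{\alpha+\beta}.\tag{1}$$

## III. Performance Bounds

### A. Setting

We use the quantizer of [6]. For $B$ bits, interval width $q=2^{-B}$ and scale factor $S>0$, let $\mathcal Q(w)$ be the multiple of $q$ nearest to $w/S$. As in [6], the grid extends over the whole negative axis. The quantization error $E_a=\mathcal Q(\log\Theta_a)-(\log\Theta_a)/S$ satisfies $|E_a|\le q/2$. Define

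$$\widehat\Theta_a=e^{S\mathcal Q(\log\Theta_a)}=\Theta_ae^{SE_a},\qquad p_y=\prod_{a\in A(y)}\Theta_a,\qquad \widehat p_y=\prod_{a\in A(y)}\widehat\Theta_a.\tag{2}$$

The reduced precision classifier $h$ maximizes $\sum_{a\in A(y)}\mathcal Q(\log\Theta_a)$ over $y$, or equivalently $\widehat p_y$. Ties may be broken in any way.

Let $\mathcal E$ be the event that $\widehat p_c\le\widehat p_{c'}$ for some $c'\ne c$. Since all scores are positive,

$$\mathbf 1(\mathcal E)\,\widehat p_c\le\sum_{c'\ne c}\widehat p_{c'}.\tag{3}$$

Outside $\mathcal E$ the sample is classified correctly. Thus $\mathrm P(\mathcal E)\le u$ implies $\mathbb E[\mathbf 1(c=h(\mathbf x))]\ge1-\min\{1,u\}$, and in each proof it suffices to bound $\mathrm P(\mathcal E)$.

### B. Worst-Case Bound

**Theorem 1** (Worst-Case Bound [6])**.** *If the parameters $\Theta_a\sim\mathrm{Beta}(\alpha_a,\beta_a)$ are independent, then*

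$$\mathbb E[\mathbf 1(c=h(\mathbf x))]\ge1-\min\Big\{1,\ \sum_{c'\ne c}e^{S(L+1)q}\prod_{a\in A(c)}M_a\prod_{a\in A(c')}\widetilde M_a\Big\},\tag{4}$$

*where*

$$M_a=\frac{\alpha_a+\beta_a-1}{\alpha_a-1},\qquad\widetilde M_a=\frac{\alpha_a}{\alpha_a+\beta_a}.$$

Two comments are in order. First, $M_a$ stands in [6] for an integral that diverges when $\alpha_a\le1$, so it is to be read as $+\infty$ in that case. If this happens for some $a\in A(c)$, then (4) is trivial. We may therefore assume $\alpha_a>1$ on $A(c)$. Second, the deletion in the proof is only a change of shape parameters. The sample need not belong to the training set.

*Proof of Theorem 1:* Let $K=e^{S(L+1)q}$. Every ratio $\widehat p_y/p_y$ lies between $K^{-1/2}$ and $K^{1/2}$, so (3) gives

$$\mathbf 1(\mathcal E)\,p_c\le K\sum_{c'\ne c}p_{c'}.\tag{5}$$

Let $\mathbb E^-$ denote expectation after $\alpha_a$ has been lowered by one for every $a\in A(c)$. This removes one factor $\theta_a$ from each of the corresponding densities. The original joint density is therefore the new one multiplied by $p_c$ and normalized. Consequently,

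$$\mathrm P(\mathcal E)=\frac{\mathbb E^-[\mathbf 1(\mathcal E)\,p_c]}{\mathbb E^-[p_c]}\le K\sum_{c'\ne c}\frac{\mathbb E^-[p_{c'}]}{\mathbb E^-[p_c]}.\tag{6}$$

By (1), the lowered parameters have mean $1/M_a\le\widetilde M_a$, and the others have mean $\widetilde M_a$. By independence,

$$\mathbb E^-[p_c]=\prod_{a\in A(c)}\frac1{M_a},\qquad\mathbb E^-[p_{c'}]\le\prod_{a\in A(c')}\widetilde M_a.\tag{7}$$

Inserting (7) into (6) proves (4). ∎

The proof also explains what is being bounded. Suppose that $(c,\mathbf x)$ is one of the i.i.d. training samples, and let $\mathbb E^-$ refer to the posterior given the remaining samples. Then the equality in (6) is Bayes' rule, which holds for *every* prior. Inequality (6) becomes $\mathrm P(\mathcal E)\le K(1-r)/r$, where $r=\mathbb E^-[p_c]/\sum_y\mathbb E^-[p_y]$ is the leave-one-out predictive probability of $c$ given $\mathbf x$. The error probability is thus at most $K$ times the leave-one-out odds against the true class.

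### C. Probabilistic Bound

The second bound uses the exact distribution of the rounded parameters. Let $\mathrm B(u;\alpha,\beta)=\int_0^u\theta^{\alpha-1}(1-\theta)^{\beta-1}\,\mathrm d\theta$. For $k=0,1,\dots$, set

$$\pi_a(k)=\frac{\mathrm B\big(e^{S\min(0,-kq+q/2)};\alpha_a,\beta_a\big)-\mathrm B\big(e^{S(-kq-q/2)};\alpha_a,\beta_a\big)}{\mathrm B(1;\alpha_a,\beta_a)}.\tag{8}$$

**Theorem 2** (Probabilistic Bound [6])**.** *If the parameters $\Theta_a\sim\mathrm{Beta}(\alpha_a,\beta_a)$ are independent, then*

$$\mathbb E[\mathbf 1(c=h(\mathbf x))]\ge1-\min\Big\{1,\ \sum_{c'\ne c}\ \prod_{a\in A(c)}B_a\prod_{a\in A(c')}\widetilde B_a\Big\},\tag{9}$$

*where $B_a=\sum_{k\ge0}e^{Skq}\pi_a(k)$ and $\widetilde B_a=\sum_{k\ge0}e^{-Skq}\pi_a(k)$.*

In the statement in [6], each summand has an additional factor $F^{2(L+1)}$, where

$$F=\frac{e^{Sq/2}-e^{-Sq/2}}{Sq}\ge1.$$

Hence (9) implies that statement. The derivation in [6] makes no use of this factor either. Because $B_a$ and $\widetilde B_a$ are already written as expectations, nothing has to be evaluated and (3) can be used directly.

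*Proof of Theorem 2:* Up to a null set, $\widehat\Theta_a=e^{-Skq}$ exactly when $\Theta_a$ lies between the two limits in the numerator of (8). This event has probability $\pi_a(k)$, so $B_a=\mathbb E[1/\widehat\Theta_a]$ and $\widetilde B_a=\mathbb E[\widehat\Theta_a]$. Divide (3) by $\widehat p_c$, cancel common factors and take expectations:

$$\mathrm P(\mathcal E)\le\sum_{c'\ne c}\ \prod_{a\in A(c)\setminus A(c')}B_a\prod_{a\in A(c')\setminus A(c)}\widetilde B_a.$$

By Jensen's inequality $B_a\widetilde B_a\ge1$, so the indices in $A(c)\cap A(c')$ may be included in both products. ∎

### D. Bound for Uniform and Independent Quantization Errors

The third bound replaces the true errors in (2) by a noise model.

**Theorem 3** (Uniform and Independent Error Bound [6])**.** *Let the parameters be as in Theorem 1. Let $\widehat\Theta_a=\Theta_ae^{SE_a}$, where the $E_a$ are uniform on $[-q/2,q/2]$ and independent of each other and of the parameters. Then (4) holds with $F^{2(L+1)}$ in place of $e^{S(L+1)q}$.*

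*Proof:* Multiplying (3) by $p_c/\widehat p_c$ gives $\mathbf 1(\mathcal E)\,p_c\le\sum_{c'\ne c}U_{c'}\,p_{c'}$. After cancellation, each $U_{c'}$ is a product of at most $2(L+1)$ independent factors $e^{\pm SE_a}$, each with mean $F\ge1$. Averaging over the errors, with the parameter vector $\boldsymbol\Theta$ fixed, yields

$$\mathrm P(\mathcal E\mid\boldsymbol\Theta)\,p_c\le F^{2(L+1)}\sum_{c'\ne c}p_{c'}.$$

Now (6) and (7) apply with $K=F^{2(L+1)}$ and with $\mathrm P(\mathcal E\mid\boldsymbol\Theta)$ in place of $\mathbf 1(\mathcal E)$. ∎

### E. Worst-Case Bound for the Dirichlet Posterior

All three theorems of [6] are now proved. We add an extension on which the preceding proofs do not depend.

Under the Dirichlet posterior, the class probabilities sum to one and are therefore dependent, as [6, footnote 4] acknowledges. This dependence works against the factorization used there. For example, if the class row is $(\Theta,1-\Theta)$ with $\Theta\sim\mathrm{Beta}(2,2)$, then $\mathbb E[(1-\Theta)/\Theta]=2$, whereas $\mathbb E[1-\Theta]\,\mathbb E[1/\Theta]=3/2$. The bound itself nevertheless remains true.

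**Theorem 4** (Dirichlet Worst-Case Bound)**.** *Inequality (4) holds under the Dirichlet posterior.*

We use the standard fact that a $\mathrm{Dir}(\alpha_1,\dots,\alpha_m)$ vector is distributed as $(G_1,\dots,G_m)/\sum_yG_y$, where the $G_y$ are independent gamma variables with densities proportional to $s^{\alpha_y-1}e^{-s}$ and means $\alpha_y$ [12, Ch. XI]. The first step below is an instance of Stein's integration by parts for the gamma distribution, cf. [13].

*Proof of Theorem 4:* As before, let $K=e^{S(L+1)q}$ and assume $\alpha_a>1$ on $A(c)$. Write $\alpha_y$ for the concentration parameters of the class row, and represent this row by gamma variables $G_y$ independent of the other rows.

For $t>0$, the function $\psi(s)=\min(s,t)\,s^{\alpha_c-1}e^{-s}$ is continuous and vanishes at $0$ and at $\infty$. Its derivative equals $s^{\alpha_c-1}e^{-s}$ times a factor, which is $\alpha_c-s$ for $s<t$ and $t(\alpha_c-1)/s-t$ for $s>t$. In both cases the factor is at least $\alpha_c\mathbf 1(s\le t)-t$. Since $\psi'$ integrates to zero,

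$$\mathrm P(G_c\le t)\le t/\alpha_c.\tag{10}$$

Let $\ell_y$ be the product $p_y$ without its class factor. By (5), the event $\mathcal E$ implies $G_c\le K\sum_{c'\ne c}G_{c'}\ell_{c'}/\ell_c$. The right-hand side is independent of $G_c$, so (10) gives

$$\mathrm P(\mathcal E)\le K\sum_{c'\ne c}\frac{\alpha_{c'}}{\alpha_c}\,\mathbb E\Big[\frac{\ell_{c'}}{\ell_c}\Big].\tag{11}$$

The vector $\mathbf x$ selects at most one entry in each feature row, so the parameters occurring in the $\ell_y$ are independent. The change of measure in (6), applied to these parameters only, gives $\mathbb E[\ell_{c'}/\ell_c]=\mathbb E^-[\ell_{c'}]/\mathbb E^-[\ell_c]$. As in (7), this is at most the product of the feature factors in (4). Finally, with $\sigma=\sum_y\alpha_y\ge\alpha_c$, the class factors in (4) satisfy

$$\frac{\sigma-1}{\alpha_c-1}\cdot\frac{\alpha_{c'}}{\sigma}\ge\frac{\alpha_{c'}}{\alpha_c}.$$

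Hence (11) implies (4). ∎

## IV. Comparison with the Original Proofs

We report no new experiments, since the bounds are evaluated on data in [6]. Table I instead lists the steps of the original proofs and what replaces them.

TABLE I
STEPS OF THE PROOFS IN [6] AND THEIR REPLACEMENTS

| Theorem | Step in [6], with its equation numbers | Here |
|---|---|---|
| 1 | Union bound and shifted threshold, (32)–(37) | Pointwise inequality (5) |
| 1 | Chernoff bound, (38)–(42) | Deletion of one count, (6) |
| 1 | Density of a reciprocal beta variable, (43) | Not needed |
| 1 | Its mean via the gamma function, (44)–(47) | Not needed |
| 2 | Density of a scaled log beta variable, (17) | Not needed |
| 2 | Integration and substitution on each interval, (59)–(62) | Mean of a discrete variable |
| 3 | A further Chernoff bound, (78)–(80) | Reuse of (6) and (7) |

Both proofs of Theorem 1 are first-moment arguments, which is why they reach the same constant. Indeed, the ratio in (6) equals $\mathbb E[p_{c'}/p_c]$, the quantity that the Chernoff bound produces at exponent one. The original proof splits this quantity into positive and negative moments and derives a new density to compute the latter. Ours needs only the beta mean (1), which the original proof needs as well. Parameters shared by two classes require no separate treatment in (7).

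For Theorem 2 the gain is more modest. The underlying inequality is the one used in [6], and the simplification consists in avoiding the density calculations.

## V. Conclusion and Future Work

The worst-case bound of Tschiatschek and Pernkopf follows by averaging one pointwise inequality under the posterior with one observation deleted. The same pointwise inequality yields their two probabilistic bounds. With one additional estimate for a gamma variable, the worst-case bound holds for the exact Dirichlet posterior.

We have proved Theorem 2 under its original independence assumption only. We leave open whether the form stated in [6], with the factor $F^{2(L+1)}$, also holds for the Dirichlet posterior.
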